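\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ELU}{ELU}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\reach}{\mathcal{R}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
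\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Input-Convex Mirror Maps Only Learn Sparsity:\\ A Depth Collapse in Few-Shot Meta-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Meta-learning with mirror descent stores what related tasks have in common in a mirror map, represented by an input-convex neural network. Such networks approximate every convex function once they are large enough, but this does not say which task structure a network of a given size can exploit. We answer that question for few-shot learning of linear models with Gaussian features in dimension $d$. Every network with $N$ neurons determines a dictionary of $M=O(N+d)$ unit vectors. With high probability, each bounded model that mirror descent can produce from $n$ examples has a representation in this dictionary with $\ell_1$-norm $O(\sqrt{n\log M})$. The bound is independent of the depth, the weights, the activation functions, and the number of adaptation steps. As a result, one softmax layer with $O(N+d)$ units matches the deep network on every task, up to an additive error $\epsilon$, from $O(\epsilon^{-2}n\log^2M)$ examples. A network with one hidden layer does the same with a larger overhead, still polynomial in $\epsilon^{-1}\log M$. At fixed accuracy, dictionary sparsity therefore characterizes the sample complexity of every task family up to logarithmic factors. The proof rests on a new fact in convex geometry: a set with an extended formulation of size $L$ lies in a polytope with $O(L)$ vertices whose mean width is only $O(\log L)$ times larger.
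\end{abstract}}

\maketitle

\section{Introduction}
\IEEEPARstart{A}{learner} with far fewer examples than parameters has to rely on prior information. Meta-learning obtains that information from related tasks and builds it into a short training procedure. Model-agnostic meta-learning places it in the starting point of gradient descent (GD)~\cite{MAML}, and later methods also place it in a preconditioning matrix~\cite{MetaSGD,MC}. For linear models, the structure that such a matrix can exploit is easy to name. It helps when the tasks lie near a subspace of small dimension.

Zhang, Li, and Giannakis~\cite{ZLG} proposed MetaMiDA to get past quadratic geometries. It adapts by mirror descent, and models the conjugate $h^*$ of the distance-generating function by an input-convex neural network (ICNN)~\cite{ICNN}; see also~\cite{Tan}. Their theory concerns the validity of the resulting map and the convergence of meta-training. The expressive power of the map, which is the reason for using it, is supported by experiments. It remains to say what takes the place of the subspace. Which task families can an ICNN mirror map of practical size learn from few examples, and what does depth add?

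This paper shows that the subspace is replaced by a sparse dictionary, and that at fixed accuracy depth saves at most logarithmic factors in the number of examples. The contributions are as follows.
\begin{enumerate}
\item[C1.] A convex set described by $L$ low-dimensional convex constraints, any linear equations, and a projection is enclosed in a polytope with $O(L)$ vertices and nearly the same mean width (Theorem~\ref{thm:geom}).
\item[C2.] All bounded models reachable with an ICNN mirror map have small $\ell_1$-norm in one dictionary, whose size is linear in that of the network (Theorem~\ref{thm:dict}). A weaker bound holds when the training predictions are unbounded (Theorem~\ref{thm:free}).
\item[C3.] Every deep ICNN geometry is matched, on all tasks, by a shallow one of comparable size (Theorem~\ref{thm:collapse}). This characterizes the number of examples needed for an arbitrary task family (Corollary~\ref{cor:char}).
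\end{enumerate}

The statistical results concern a linear predictor on Gaussian features, the usual model for adapting a head on top of a frozen feature extractor.

\textbf{Notation.} Vectors and matrices are set in bold. The Euclidean norm is $\|\cdot\|$, the centered ball of radius $R$ is $\Ball(R)$, and $\bg\sim\mathcal N(\mathbf 0,\mathbf I_d)$. A nonempty bounded set $Q$ has support function $H_Q(\bz):=\sup_{\bphi\in Q}\ip{\bz}{\bphi}$ and Gaussian mean width $w(Q):=\E H_Q(\bg)$. A \emph{dictionary} $\D$ is a finite list of unit vectors, called atoms, and $[\D]:=\conv(\pm\D)$. Thus $B[\D]$ consists of the combinations of atoms whose coefficients have $\ell_1$-norm at most $B$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

\section{Preliminaries}
This section fixes the model, reviews the closest results, and explains the main obstacle.

\subsection{Problem setup}
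A task provides $n$ examples, or \emph{shots}. Their features form a matrix $\bX\in\R^{n\times d}$ with independent standard Gaussian entries, independent of the meta-learned quantities. Their labels form $\by$. A nonsingular feature covariance shared by the tasks reduces to this case by whitening, which preserves the network class below.

The training loss $\ell(\bphi)$ is any differentiable function of the predictions $\bX\bphi$, and may depend on $\by$. MetaMiDA adapts through
\begin{equation}\label{eq:md}
\bz^0=\btheta_z,\qquad \bphi^k=\nabla h^*(\bz^k),\qquad \bz^{k+1}=\bz^k-\alpha\nabla\ell(\bphi^k),
\end{equation}
and returns $\bphi^K$. We call $h^*$ an \emph{$N$-neuron network} if
\begin{equation}\label{eq:net}
h^*(\bz)=\sum_{j=1}^N c_ja_j+\tfrac12\bz^\top\mathbf P\bz,\qquad a_j=\sigma_j(p_j),\qquad p_j=\sum_{l<j}W_{jl}a_l+\ip{\mathbf m_j}{\bz}+b_j,
\end{equation}
where $c_j,W_{jl}\ge0$, $\mathbf P\succeq0$, and each $\sigma_j:\R\to\R$ is convex, differentiable, and non-decreasing. This class contains the networks of~\cite[Theorem~1]{ZLG} together with their quadratic extension. We impose no bound on depth or weights.

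Every gradient of $\ell$ lies in the row space of $\bX$, as is familiar from work on implicit bias~\cite{GLSS}. Hence all iterates belong to the \emph{reachable set}
\begin{equation}\label{eq:reach}
\reach(\bX):=\{\nabla h^*(\btheta_z+\bX^\top\bnu):\bnu\in\R^n\}.
\end{equation}
This stays true with mini-batches, dual momentum, data-dependent scalar step sizes, and any stopping rule. We call a model \emph{$R$-bounded} if
\begin{equation}\label{eq:bounded}
\|\bphi\|\le R\quad\text{and}\quad\|\bX\bphi\|\le R\sqrt n,
\end{equation}
that is, if its predictions have root mean square at most $R$ on both fresh and training inputs.

A \emph{regression task} has labels $\by=\bX\bphi_\star+\eta\,\mathbf e$, with independent $\mathbf e\sim\mathcal N(\mathbf 0,\mathbf I_n)$ and noise level $\eta\ge0$. Its validation and training errors are
\[
\err(\bphi):=\sqrt{\|\bphi-\bphi_\star\|^2+\eta^2},\qquad \hat\err(\bphi):=\|\bX\bphi-\by\|/\sqrt n,
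\]
and its training loss is $\ell=\hat\err^2/2$.

\begin{remark}[Boundedness]
Suppose a model is no worse than the zero predictor in both $\err$ and $\hat\err$. By the triangle inequality it is $R$-bounded with $R=2\max\{\|\bphi_\star\|,\|\by\|/\sqrt n\}$. Condition~\eqref{eq:bounded} is therefore mild in regression. It can fail in classification, which Section~\ref{sec:free} addresses.
\end{remark}

\subsection{Past works on convex networks and mirror maps}
ICNNs of unlimited size approximate all Lipschitz convex functions on compact domains~\cite{CSZ}, while exact representation can require large depth~\cite{Bakaev}. Inference in a piecewise linear ICNN is a linear program~\cite{ICNN}. Hertrich and Loho~\cite{HL} used this link to turn lower bounds on extended formulations into size lower bounds for specific problems, such as maximum-weight matching.

The results closest to C1 are those of Fawzi~\cite{Fawzi} and Song and Parrilo~\cite{SP}. They show that relaxations of the set of density matrices with comparable mean width need superpolynomially many linear, or small semidefinite, constraints. These are bounds for a particular set. Theorem~\ref{thm:geom} describes all sets that have a small formulation, and allows arbitrary convex constraints of low dimension.

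On the statistical side, mean width governs the sample complexity of a given convex regularizer~\cite{CRPW}. Celentano and Montanari~\cite{CM} bound the performance of permutation-invariant convex penalties, with no restriction on their description size. Mirror descent learns efficiently over convex hulls of few points~\cite{KW,VKR,WKR}. To our knowledge, the converse has not been shown: that such hulls account for everything a small convex network can learn.

\subsection{Key challenge}
Backpropagation writes $\nabla h^*(\bz)$ as a combination of the vectors $\mathbf m_j$ and the columns of $\mathbf P$, so a small dictionary is always at hand. Its coefficients, however, may be exponentially large in the depth and may cancel. They say nothing about sample complexity. A different dictionary must be found, with coefficients controlled by the number of shots alone. Talagrand's theorem~\cite{Tal} does enclose any set in a convex hull of comparable width, but that hull may need exponentially many vertices.

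\section{What a learned geometry can express}
We begin with the geometric theorem and then apply it to mirror descent. Proofs are given in the appendices.

\subsection{From extended formulations to dictionaries}
A set $Q\subset\R^d$ has a \emph{lift with $L$ blocks of dimension $\kappa$} if
\[
Q=\boldsymbol\Pi\big(\mathcal A\cap(\mathcal K_1\times\cdots\times\mathcal K_L)\big)
\]
for a linear map $\boldsymbol\Pi$, an affine subspace $\mathcal A$, and convex sets $\mathcal K_j\subset\R^{\kappa_j}$ with $\kappa_j\le\kappa$. The blocks need not be closed. Linear programs give $\kappa=1$. Second-order, power, and exponential cone programs give $\kappa=3$.

\begin{theorem}[Small lifts have small hulls]\label{thm:geom}
Let $Q\subset\R^d$ be nonempty and bounded, and have a lift with $L$ blocks of dimension $\kappa$. There are a point $\bphi_0$ in the closure of $Q$ and a dictionary $\D$ of $(\kappa+1)L$ atoms such that
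\[
Q\subset\bphi_0+B[\D],\qquad B:=12\kappa\sqrt{(\kappa+1)\ln(2\kappa L)}\;w(Q).
\]
In particular, the enclosing polytope has mean width at most $C\kappa^{3/2}\ln(2\kappa L)\,w(Q)$.
\end{theorem}

The bound involves neither $d$ nor the coefficients of the lift. For fixed $\kappa$, extended formulations are thus no more powerful than lists of vertices for building relaxations of small mean width, up to one logarithm.

\begin{remark}[Analysis and synthesis priors]
For an injective $\boldsymbol\Omega\in\R^{L\times d}$, the set $\{\bphi:\|\boldsymbol\Omega\bphi\|_1\le1\}$ can have exponentially many vertices. This is a known difference between analysis and synthesis sparsity~\cite{EMR}. By Theorem~\ref{thm:geom}, $O(L)$ synthesis atoms reproduce its mean width within a factor $O(\log L)$.
\end{remark}

\subsection{Sparsity of all adapted models}
From here on, $M:=4N+8d+9$.

\begin{theorem}[Dictionary theorem]\label{thm:dict}
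For every $N$-neuron network, every $\btheta_z$, every $n\ge1$, and every $R>0$, there is a dictionary $\D$ of $M$ atoms with the following property. With probability at least $1-e^{-n}$ over $\bX$, every $R$-bounded $\bphi\in\reach(\bX)$ satisfies
\[
\bphi\in CR\sqrt{n\ln M}\,[\D].
\]
\end{theorem}

The dictionary depends on neither $\bX$, the labels, the loss, nor the step sizes. By Maurey's sampling argument~\cite{Ver}, a point of $\sqrt s\,[\D]$ is within distance $\epsilon$ of a combination of $\lceil s/\epsilon^2\rceil$ atoms. Each adapted model is therefore within $\epsilon R$ of a vector that is $O(\epsilon^{-2}n\log M)$-sparse in $\D$.

\subsection{Matching a deep geometry with a shallow one}
Take a dictionary of $m\ge2$ atoms and a radius $B$. Let $\bv_1,\ldots,\bv_{2m}$ list the vectors $\pm B\bu$ for $\bu\in\D$, and define
\begin{equation}\label{eq:shallow}
h^*_{\rm sm}(\bz):=\ln\sum_{j=1}^{2m}e^{\ip{\bv_j}{\bz}},\qquad
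h^*_{\rm elu}(\bz):=\sum_{j=1}^{2m}\Big[1+\ELU\big(\ip{\bv_j}{\bz}-\ln 2m\big)\Big].
\end{equation}
Here $\ELU(p)=e^p-1$ for $p\le0$, and $\ELU(p)=p$ otherwise.

The map $\nabla h^*_{\rm sm}$ is a single softmax layer. Its potential has the form~\eqref{eq:net} with $2m$ neurons. Indeed, with $r_1=0$ and $r_j=\ln(1+e^{r_{j-1}+\ip{\bv_{j-1}-\bv_j}{\bz}})$, one has $h^*_{\rm sm}=r_{2m}+\ip{\bv_{2m}}{\bz}$. The potential $h^*_{\rm elu}$ has one hidden layer. Since it is positive, a final ELU leaves it unchanged, so it is exactly a two-layer network in the sense of~\cite[Theorem~1]{ZLG}.

The next proposition is in the line of~\cite{KW,VKR,WKR}. We prove the last-iterate form needed here.

\begin{proposition}[Learning with a dictionary]\label{prop:learn}
Let $s\ge1$, $B=R\sqrt s$, and $\epsilon,\delta\in(0,1)$. Put $(G,\Lambda)=(1,1)$ for $h^*_{\rm sm}$, and $(G,\Lambda)=(2m,\epsilon^{-2}\ln2m)$ for $h^*_{\rm elu}$. Run~\eqref{eq:md} with
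\[
\btheta_z=\mathbf 0,\qquad \alpha=\frac1{4GB^2},\qquad K=\big\lceil32\,Gs\,\epsilon^{-2}\ln 2m\big\rceil
\]
on $n'\ge C\Lambda^2\epsilon^{-2}s\ln(2m/\delta)$ shots of a regression task with $\err(\mathbf 0)\le R$. With probability at least $1-\delta$,
\[
\max\{\err(\bphi^K),\hat\err(\bphi^K)\}\le\min_{\bphi\in B[\D]}\err(\bphi)+\epsilon R.
\]
\end{proposition}

Together with Theorem~\ref{thm:dict}, this gives the main result.

\begin{theorem}[Depth collapse]\label{thm:collapse}
Fix an $N$-neuron network, $\btheta_z$, $n$, $R$, and $\epsilon,\delta\in(0,1)$. There are a potential $h^*_{\rm sm}$ with $2M$ neurons, a step size, and a horizon $K\le C\epsilon^{-2}n\ln^2M$ such that the following holds for every regression task with $\err(\mathbf 0)\le R$. Mirror descent with $h^*_{\rm sm}$, started at zero and run on
\[
n'\ge C\epsilon^{-2}\,n\ln^2(M/\delta)
\]
shots, returns with probability at least $1-e^{-n}-\delta$ a model satisfying
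\begin{equation}\label{eq:collapse}
\err(\bphi^K)\le\inf\{\err(\bphi):\bphi\in\reach(\bX)\text{ is $R$-bounded}\}+\epsilon R.
\end{equation}
Here $\reach(\bX)$ is the reachable set of the original network with $n$ shots. The same holds for $h^*_{\rm elu}$ with $2M$ hidden neurons, with $n'\ge C\epsilon^{-6}n\ln^4(M/\delta)$ and $K\le C\epsilon^{-2}Mn\ln^2M$.
\end{theorem}

The infimum in~\eqref{eq:collapse} lets the deep network choose its loss, step sizes, and stopping time with knowledge of the task. The shallow learner uses one fixed configuration for all tasks.

To express this as a characterization, let $S\subset\Ball(1)$ be a family of noiseless regression tasks, identified with their parameters. Define two quantities.
\begin{itemize}
\item $\mathsf n_N(S,\epsilon)$ is the least $n$ for which some $N$-neuron network and some $(\btheta_z,\alpha,K)$ achieve $\max\{\err(\bphi^K),\hat\err(\bphi^K)\}\le\epsilon$ with probability at least $3/4$ on each task of $S$.
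\item $\mathsf s_m(S,\epsilon)$ is the least $s\ge1$ for which $S\subset\sqrt s\,[\D]+\Ball(\epsilon)$ for some dictionary of $m$ atoms.
\end{itemize}

\begin{corollary}[Sample complexity of every task family]\label{cor:char}
For all $S\subset\Ball(1)$, $N\ge4$, and $\epsilon\in(0,1)$,
\[
\frac{c\,\mathsf s_M(S,\epsilon)}{\ln M}\;\le\;\mathsf n_N(S,\epsilon)\;\le\;\frac{C\ln N}{\epsilon^2}\,\mathsf s_{\lfloor N/2\rfloor}(S,\epsilon/2).
\]
\end{corollary}

\begin{remark}[Comparison with preconditioning]
For quadratic $h^*$, the set $\reach(\bX)$ is an affine space of dimension at most $n$ that does not depend on the task. Preconditioning is thus limited by linear approximation with $n$ terms. Corollary~\ref{cor:char} shows that an ICNN replaces this by approximation with about $n$ terms chosen freely among about $N+d$. The gain can be exponential: the $d$ coordinate vectors have $\mathsf s_d=1$, and so need only $O(\log d)$ shots.
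\end{remark}

\subsection{Unbounded training predictions}\label{sec:free}
With a classification loss, training margins can greatly exceed test margins, and the second condition in~\eqref{eq:bounded} may fail. The relevant quantity is then the alignment $\ip{\bphi}{\bphi_\star}$. It is still controlled by a dictionary, with $\sqrt{nd}$ in place of $n$.

\begin{theorem}[No condition on the training predictions]\label{thm:free}
Fix an $N$-neuron network, $\btheta_z$, $R>0$, $\epsilon\in(0,1)$, and $n\ge\ln 2d$. There is a dictionary $\D$ of $M':=\lceil CMd^2\epsilon^{-3}\rceil$ atoms such that the set
\[
\C:=\Ball(R)\cap CR\,\epsilon^{-1/2}(nd)^{1/4}\sqrt{\ln M}\,[\D]
\]
has the following property. For each $\bphi_\star\in\Ball(1)$, with probability at least $1-e^{-n}$, every $\bphi\in\reach(\bX)\cap\Ball(R)$ satisfies $\ip{\bphi}{\bphi_\star}\le H_\C(\bphi_\star)+\epsilon R$.
\end{theorem}

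\section{Consequences for task distributions}
This section gives two situations in which learning the geometry cannot help much. Assume $d\ge2$ and $n\ge\ln2d$, with $\bX$ independent of the task. Let $\hat\bphi$ be any model selected from $\reach(\bX)$, replaced by zero if it is not $R$-bounded. For a unit task, reducing the squared error of the zero predictor by a constant factor requires $\ip{\hat\bphi}{\bphi_\star}\ge c$. Plain GD achieves this with $O(d)$ shots.

\subsection{Light-tailed tasks}
\begin{corollary}[Gains require heavy tails]\label{cor:light}
Let $\bphi_\star\in\Ball(1)$ be random. Suppose that $(\E|\ip{\bu}{\bphi_\star}|^p)^{1/p}\le A/\sqrt d$ for all unit $\bu$, at the single order $p=\ln M$. Every $N$-neuron network then satisfies
\[
\E\ip{\hat\bphi}{\bphi_\star}\le CRA\sqrt{n\ln M/d}+Re^{-n}.
\]
\end{corollary}

If the marginals have Gaussian-like moments up to order $\ln M$, then $A=O(\sqrt{\log M})$. The best learned geometry then saves at most a factor $O(\log^2M)$ over GD, whatever other structure the tasks have.

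\subsection{Generic finite collections of tasks}
The meta-objective of~\cite{ZLG} averages over $T$ tasks. By Corollary~\ref{cor:char}, $2T$ neurons learn any $T$ unit tasks to constant accuracy from $O(\log T)$ shots. For generic tasks, nearly this many neurons are needed.

\begin{corollary}[One neuron per task]\label{cor:generic}
Fix $N$ and $n$, and draw $\bphi_{\star,1},\ldots,\bphi_{\star,T}$ independently and uniformly from the unit sphere. With probability at least $1-e^{-d}$, every $N$-neuron network and every $\btheta_z$, even if chosen with knowledge of the tasks, satisfy
\[
\frac1T\sum_{t=1}^T\E\ip{\hat\bphi_t}{\bphi_{\star,t}}\le CR\Big(\ln M\sqrt{n/d}+\sqrt{M\ln(dT)/T}\Big).
\]
The expectation is over fresh training data for task $t$. For fixed $\epsilon\in(0,1)$, if only $\|\hat\bphi_t\|\le R$ is required, the same statement holds with the right-hand side
\[
R\Big(\epsilon+C\epsilon^{-1/2}(n/d)^{1/4}\ln M'+C\sqrt{M'\ln(dT)/T}\Big).
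\]
\end{corollary}

A deep network has about $N^2/2$ hidden-to-hidden weights. For $T\gg d$, these outnumber the $Td$ task coordinates long before $N$ approaches $T$. Nevertheless, for bounded models the number of shots stays at $\Omega(d/\log^2M)$ until $N+d$ reaches the order of $T/\log(dT)$.

\section{Concluding remarks}
For few-shot learning of linear models with Gaussian features, an input-convex mirror map acts as a sparse dictionary whose size is that of the network. This identifies both the gain over preconditioning and its limit. At fixed accuracy, the number of neurons determines sample efficiency, and depth affects it only through logarithmic factors.

The collapse has an additive error $\epsilon R$ and does not preserve the number of adaptation steps. Depth may therefore still help at very high accuracy, or when $K$ is fixed and small. We do not know whether $\sqrt{nd}$ can be replaced by $n$ in Theorem~\ref{thm:free}. Finally, the proofs use~\eqref{eq:reach} and $\mathbf P\succeq0$. They do not cover adaptation of the features, Euclidean weight decay inside the task update, or the indefinite $\mathbf P$ allowed in the experiments of~\cite{ZLG}.

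\appendices

\section{Proof of Theorem~\ref{thm:geom}}
The plan is to inscribe a projected section of a cube in $Q$, and then convert it by duality into a hull that encloses $Q$. Step 2 uses trace duality, a standard tool of Banach space theory~\cite{Pisier}. Its Gaussian estimate is akin to the one in~\cite[Section~4]{Fawzi}.

For any $\bphi,\bphi'\in Q$,
\begin{equation}\label{eq:diam}
w(Q)\ge\E\max\{\ip{\bg}{\bphi},\ip{\bg}{\bphi'}\}=\|\bphi-\bphi'\|/\sqrt{2\pi}.
\end{equation}
If $w(Q)=0$, then $Q$ is a point and there is nothing to prove. Assume $w(Q)>0$, and put
\[
\beta_0:=11\kappa\sqrt{\ln(2\kappa L)}\,w(Q),\qquad\beta_1:=\tfrac{12}{11}\beta_0.
\]

Fix a finite set $F\subset Q$ with at least two points. For each $\bphi\in F$, choose a preimage $\bq(\bphi)=(\bq_1(\bphi),\ldots,\bq_L(\bphi))$ in the lift. A \emph{representation} consists of a point $\bphi_0\in\conv F$ and affine maps $A_j:\R^{\kappa_j}\to\R^d$ such that
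\[
\bphi=\bphi_0+\sum_{j=1}^LA_j(\bq_j(\bphi))\qquad\text{for all }\bphi\in F.
\]
Its \emph{cost} at $\bphi$ is $\sum_j\|A_j(\bq_j(\bphi))\|$. Steps 1 and 2 show that, for every probability $\pi$ on $F$ with full support, some representation has $\pi$-average cost at most $\beta_0$.

\emph{Step 1: A section of a cube inside the lift.} Write $\bar\bq=\E_\pi\bq$ and $\bar\bphi=\E_\pi\bphi$. The coordinates of $\bq_j-\bar\bq_j$ span a subspace of $L^1(\pi)$ of dimension at most $\kappa$. By Auerbach's lemma, this subspace has a basis $(f_{jl})_l$ with $\E_\pi|f_{jl}|=1$ whose biorthogonal functionals have norm one. Extending these functionals by Hahn--Banach gives functions $\psi_{jl}:F\to[-1,1]$ with $\E_\pi[\psi_{jl}f_{jl'}]=\mathbf 1\{l=l'\}$. Expand
\[
\bq_j-\bar\bq_j=\sum_lf_{jl}\,\mathbf e_{jl},\qquad\mathbf e_{jl}\in\R^{\kappa_j}.
\]
If $|\xi_{jl}|\le1/(2\kappa)$ for all $l$, then $\rho_j:=1+\sum_l\xi_{jl}(\psi_{jl}-\E_\pi\psi_{jl})$ is nonnegative and has mean one. Since $\mathcal K_j$ is convex,
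\begin{equation}\label{eq:block}
\bar\bq_j+\sum_l\xi_{jl}\mathbf e_{jl}=\E_\pi[\rho_j\bq_j]\in\mathcal K_j.
\end{equation}

Collect the $f_{jl}$ into $\mathbf f:F\to\R^m$, where $1\le m\le\kappa L$, and let $\mathcal S$ be the linear span of $\mathbf f(F)$. Define the linear map $\mathbf J\bxi:=(\sum_l\xi_{jl}\mathbf e_{jl})_{j\le L}$, and set $\bU:=\boldsymbol\Pi\mathbf J$. We have $\mathbf J\mathbf f(\bphi)=\bq(\bphi)-\bar\bq$. It follows that $\bU\mathbf f(\bphi)=\bphi-\bar\bphi$ and that $\bar\bq+\mathbf J\mathcal S\subset\mathcal A$. With~\eqref{eq:block}, this gives
\begin{equation}\label{eq:cube}
\bar\bphi+\bU\bxi\in Q\qquad\text{whenever }\bxi\in\mathcal S\text{ and }\|\bxi\|_\infty\le\frac1{2\kappa}.
\end{equation}

\emph{Step 2: Duality.} Among the $d\times m$ matrices $\mathbf Y$ that agree with $\bU$ on $\mathcal S$, choose one minimizing the sum of the Euclidean norms of its columns $\by_{jl}$. Call the minimum $\beta$. Under the pairing $\tr(\mathbf Y\bV)$, the dual norm of an $m\times d$ matrix $\bV$ is its largest row norm. The annihilator of the matrices vanishing on $\mathcal S$ consists of the $\bV$ with range in $\mathcal S$. Hence some $\bV$, with range in $\mathcal S$ and rows of norm at most one, satisfies
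\[
\beta=\tr(\bU\bV)=\E\ip{\bg}{\bU\bV\bg}.
\]
When $\bV\bg\ne\mathbf 0$, apply~\eqref{eq:cube} to $\bxi=\bV\bg/(2\kappa\|\bV\bg\|_\infty)$. In all cases we obtain
\[
\ip{\bg}{\bU\bV\bg}\le2\kappa\,\|\bV\bg\|_\infty\,H_{Q-\bar\bphi}(\bg).
\]
Each coordinate of $\bV\bg$ satisfies $\E e^{(\bV\bg)_i^2/4}\le\sqrt2$, so Jensen's inequality gives $\E\|\bV\bg\|_\infty^2\le4\ln(\sqrt2\,m)$. By~\eqref{eq:diam}, the function $H_{Q-\bar\bphi}$ is $\sqrt{2\pi}\,w(Q)$-Lipschitz. Its mean is $w(Q)$, so the Gaussian Poincar\'e inequality gives $\E H_{Q-\bar\bphi}(\bg)^2\le7.3\,w(Q)^2$. By Cauchy--Schwarz,
\[
\beta\le4\kappa\sqrt{7.3\ln(2\kappa L)}\;w(Q)\le\beta_0.
\]
Each $f_{jl}$ is an affine function of $\bq_j$, and $\bphi=\bar\bphi+\mathbf Y\mathbf f(\bphi)$ on $F$. Thus $\bphi_0=\bar\bphi$ and $A_j=\sum_lf_{jl}\by_{jl}$ form a representation. Its average cost is at most $\sum_{j,l}\|\by_{jl}\|\,\E_\pi|f_{jl}|=\beta\le\beta_0$.

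\emph{Step 3: From average to maximum.} Let $\mathcal V\subset\R^F_{+}$ consist of the vectors that dominate the cost vector of some representation. Representations form a convex set and the cost is convex, so $\mathcal V$ is convex.

Suppose $\mathcal V$ misses the open convex set of vectors with all entries below $\beta_1$. Separation then gives a probability vector $\pi_0$ with $\ip{\pi_0}{\bv}\ge\beta_1$ for all $\bv\in\mathcal V$. Mix $\pi_0$ with the uniform distribution, giving the latter weight $1/24$. The resulting $\pi$ has full support, and $\ip{\pi}{\bv}\ge\frac{23}{24}\beta_1>\beta_0$ on $\mathcal V$. This contradicts Step 2. So one representation has cost below $\beta_1$ at every point of $F$.

The range of each of its maps $A_j$ lies in a subspace of dimension at most $\kappa+1$. Let $\D$ collect orthonormal bases of these subspaces, padded to $(\kappa+1)L$ atoms. In such a basis, the $\ell_1$-norm is at most $\sqrt{\kappa+1}$ times the Euclidean norm. Therefore $F\subset\bphi_0+B[\D]$ with $B=\sqrt{\kappa+1}\,\beta_1$.

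\emph{Step 4: Compactness.} The pairs $(\bphi_0,\D)$ range over the product of the closure of $Q$ with $(\kappa+1)L$ unit spheres, which is compact. For each $\bphi\in Q$, the condition $\bphi\in\bphi_0+B[\D]$ defines a closed subset. These subsets have the finite intersection property by Step 3, so one pair works for all of $Q$. The last assertion follows from $w([\D])\le\sqrt{2\ln(2|\D|)}$. \qed

\section{Proof of Theorem~\ref{thm:dict}}
Take the nested sets $Q_\gamma\subset\Ball(R)$ of Lemma~\ref{lem:levels} and the constant $C_0$ of Lemma~\ref{lem:uniform}. Put $w_0:=(1+2C_0)R\sqrt n$. Let $\Gamma$ be the set of levels $\gamma$ with $Q_\gamma\ne\emptyset$ and $w(Q_\gamma)>w_0$.

If $\Gamma$ is nonempty, then $f:=\inf_{\gamma\in\Gamma}H_{Q_\gamma}$ is $R$-Lipschitz. The sets are nested, so $f$ is the limit of a monotone sequence of these support functions. Dominated convergence gives $\E f(\bg)\ge w_0$. By Lemma~\ref{lem:uniform} with $x=n$, with probability at least $1-e^{-n}$,
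\begin{equation}\label{eq:wide}
H_{Q_\gamma}(\bX^\top\bnu)>R\sqrt n\,\|\bnu\|\qquad\text{for all }\gamma\in\Gamma\text{ and }\bnu\ne\mathbf 0.
\end{equation}
If $\Gamma$ is empty,~\eqref{eq:wide} holds vacuously.

Assume~\eqref{eq:wide}, and let $\bphi=\nabla h^*(\btheta_z+\bX^\top\bnu)$ be $R$-bounded with $\bnu\ne\mathbf 0$. Lemma~\ref{lem:levels} provides a level $\gamma$ with $\bphi\in Q_\gamma$ and
\[
H_{Q_\gamma}(\bX^\top\bnu)=\ip{\bnu}{\bX\bphi}\le R\sqrt n\,\|\bnu\|.
\]
Thus $\gamma\notin\Gamma$, and $\bphi$ belongs to the deterministic set $Q:=\bigcup_{\gamma\notin\Gamma}Q_\gamma$.

If $Q$ is nonempty, then $w(Q)\le w_0$ by nestedness and dominated convergence. Moreover, $Q$ has a lift with $N+2d+1$ blocks of dimension three. Theorem~\ref{thm:geom} gives
\[
Q\subset\bphi_0+Cw_0\sqrt{\ln M}\,[\D_0],\qquad\|\bphi_0\|\le R,\qquad|\D_0|=4(N+2d+1).
\]
Add to $\D_0$ the directions of $\bphi_0$ and of $\nabla h^*(\btheta_z)$, when these are nonzero. The latter covers the case $\bnu=\mathbf 0$. The result has at most $M$ atoms, and its hull of radius $R+Cw_0\sqrt{\ln M}\le CR\sqrt{n\ln M}$ contains every $R$-bounded reachable model. \qed

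\section{Proof of Proposition~\ref{prop:learn}, Theorem~\ref{thm:collapse}, and Corollary~\ref{cor:char}}
\begin{proof}[Proof of Proposition~\ref{prop:learn}]
Write $\C=B[\D]$ and $b=\ln2m$. In this proof $\bX$ has $n'$ rows. Both potentials in~\eqref{eq:shallow} satisfy
\begin{equation}\label{eq:soft}
h^*(\mathbf 0)-h^*(\bz)+H_\C(\bz)\le b,\qquad
h^*(\bz+\bv)\le h^*(\bz)+\ip{\nabla h^*(\bz)}{\bv}+\tfrac G2H_\C(\bv)^2.
\end{equation}
For $h^*_{\rm sm}$, use $h^*_{\rm sm}(\mathbf 0)=b$ and $h^*_{\rm sm}\ge H_\C$, and note that the second derivative along $\bv$ is a variance of the numbers $\ip{\bv_j}{\bv}$. For $h^*_{\rm elu}$, use $h^*_{\rm elu}(\mathbf 0)=1$, the bound $1+\ELU(p)\ge\max\{0,1+p\}$, and the fact that $\ELU'$ is $1$-Lipschitz. Since $0\le\ELU'\le1+\ELU$, we also have
\begin{equation}\label{eq:range}
\nabla h^*_{\rm sm}(\bz)\in\C,\qquad\nabla h^*_{\rm elu}(\bz)\in h^*_{\rm elu}(\bz)\,\C.
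\end{equation}

Apply Lemma~\ref{lem:dev} to the Gaussian matrix $[\bX,\mathbf e]$ and to each of the sets $\{(\bphi-\bphi_\star,-\eta):\bphi\in33\Lambda\C\}$ and $\C\times\{0\}$. Both have radius at most $34\Lambda B$ and width at most $33\Lambda B\sqrt{2b}$. By the choice of $n'$, with probability at least $1-\delta$,
\begin{equation}\label{eq:good}
\sup_{\bphi\in33\Lambda\C}|\hat\err(\bphi)-\err(\bphi)|\le\frac{\epsilon R}4,\qquad\sup_{\bphi\in\C}\|\bX\bphi\|\le2B\sqrt{n'}.
\end{equation}
We work on this event and follow the relative smoothness argument of~\cite{BBT}.

Put $\boldsymbol\Delta=\bphi^k-\bphi^{k+1}$ and $D_k=h^*(\bz^k)-h^*(\bz^{k+1})-\ip{\bphi^{k+1}}{\bz^k-\bz^{k+1}}$. Bound $h^*(\bz^k-\bv)$ from below by convexity at $\bz^{k+1}$, and from above by~\eqref{eq:soft} at $\bz^k$. This gives $D_k\ge\ip{\boldsymbol\Delta}{\bv}-\frac G2H_\C(\bv)^2$ for every $\bv$.

Take $\bv=\alpha\bX^\top\bX\boldsymbol\Delta/n'$. By~\eqref{eq:good}, $H_\C(\bv)\le2\alpha B\|\bX\boldsymbol\Delta\|/\sqrt{n'}$, and hence $D_k\ge\alpha\|\bX\boldsymbol\Delta\|^2/(2n')$. Since $\ell$ is a convex quadratic, every $\bphi\in\R^d$ satisfies
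\begin{align*}
\alpha\big(\ell(\bphi^{k+1})-\ell(\bphi)\big)
&\le\alpha\ip{\nabla\ell(\bphi^k)}{\bphi^{k+1}-\bphi}+\frac{\alpha\|\bX\boldsymbol\Delta\|^2}{2n'}\\
&\le h^*(\bz^k)-h^*(\bz^{k+1})+\ip{\bz^{k+1}-\bz^k}{\bphi}.
\end{align*}
At $\bphi=\bphi^k$ the last expression is nonpositive, so $\ell(\bphi^k)$ is non-increasing. Summing over $k$ yields
\begin{equation}\label{eq:sum}
\alpha K\big(\ell(\bphi^K)-\ell(\bphi)\big)\le h^*(\mathbf 0)-h^*(\bz^K)+\ip{\bz^K}{\bphi}.
\end{equation}
Our choices give $8b\le\alpha K(\epsilon R)^2\le16b$. For $\bphi\in\C$, the right-hand side of~\eqref{eq:sum} is at most $b$ by~\eqref{eq:soft}. Therefore $\hat\err(\bphi^K)\le\hat\err(\bphi)+\epsilon R/2$.

By~\eqref{eq:good}, it remains to check that $\bphi^K\in33\Lambda\C$. For $h^*_{\rm sm}$ this follows from~\eqref{eq:range}. For $h^*_{\rm elu}$, take $\bphi=\mathbf 0$ in~\eqref{eq:sum} and use $\ell(\mathbf 0)\le2R^2$. This gives $h^*_{\rm elu}(\bz^K)\le1+32b/\epsilon^2\le33\Lambda$, and~\eqref{eq:range} applies again.
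\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
Apply Proposition~\ref{prop:learn} to the dictionary of Theorem~\ref{thm:dict}, with $m=M$ and $s=Cn\ln M$. With probability at least $1-e^{-n}$, the set $R\sqrt s\,[\D]$ contains every model in the infimum of~\eqref{eq:collapse}. A union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:char}]
For the upper bound, apply Proposition~\ref{prop:learn} to $h^*_{\rm sm}$ with $m=\lfloor N/2\rfloor$, $R=1$, $\delta=1/4$, and accuracy $\epsilon/2$.

For the lower bound, take a network that succeeds with $n$ shots, and let $\D$ be its dictionary from Theorem~\ref{thm:dict} with $R=5$. Fix $\bphi_\star\in S$. By Markov's inequality, $\|\by\|\le4\sqrt n$ with probability at least $15/16$. On this event a successful output is $5$-bounded. Since $\frac34-\frac1{16}-e^{-1}>0$, some successful output lies in $C\sqrt{n\ln M}\,[\D]$. Thus $\bphi_\star$ is within $\epsilon$ of this deterministic set, and $\mathsf s_M(S,\epsilon)\le Cn\ln M$.
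\end{proof}

\section{Proof of Theorem~\ref{thm:free}}
Replacing $h^*$ by $h^*/R$, assume $R=1$. Put $\Delta:=2C_0\sqrt n$ and $r:=12\Delta/\epsilon$.

\emph{Step 1: Removing the dependence on $\bX$.} Group the nonempty sets $Q_\gamma$ of Lemma~\ref{lem:levels} by the value $i=\lfloor w(Q_\gamma)\rfloor$. There are at most $\sqrt d+1\le2d$ groups. For group $i$, let $Q^i$ be the union of its sets, let $H_i:=H_{Q^i}$, and let $f_i$ be the infimum of their support functions. By nestedness, $\E f_i(\bg)\ge i\ge\E H_i(\bg)-1$.

Fix $\bphi_\star\in\Ball(1)$. Apply Lemma~\ref{lem:uniform} with $x=3n$ to all the functions $f_i$ and $H_i(\cdot+r\bphi_\star)$. There are at most $4d\le2e^n$ of them, so with probability at least $1-e^{-n}$ all their deviations are at most $\Delta$.

On this event, let $\bphi=\nabla h^*(\btheta_z+\bX^\top\bnu)\in\Ball(1)$ with $\bnu\ne\mathbf 0$, and put $\bv=\bX^\top\bnu/\|\bnu\|$. By Lemma~\ref{lem:levels}, for some $i$ we have $\bphi\in Q^i$ and $\ip{\bv}{\bphi}\ge f_i(\bv)$. Hence
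\[
\ip{\bv}{\bphi}\ge\E H_i(\bg)-1-\Delta,\qquad\ip{\bv+r\bphi_\star}{\bphi}\le\E H_i(\bg+r\bphi_\star)+\Delta.
\]
Subtracting, and using $2\Delta+1\le\epsilon r/4$, gives
\begin{equation}\label{eq:shift}
\ip{\bphi}{\bphi_\star}\le\frac1r\E\big[H_i(\bg+r\bphi_\star)-H_i(\bg)\big]+\frac\epsilon4.
\end{equation}

\emph{Step 2: Passing to narrow caps.} Define
\[
Q^i_{\bg}:=\{\bphi'\in Q^i:\ip{\bg}{\bphi'}>H_i(\bg)-3r\}.
\]
Points of $Q^i$ outside this cap have $\ip{\bg+r\bphi_\star}{\bphi'}\le H_i(\bg)-2r$, whereas $H_i(\bg+r\bphi_\star)\ge H_i(\bg)-r$. They can be dropped from the supremum, so
\begin{equation}\label{eq:cap}
H_i(\bg+r\bphi_\star)-H_i(\bg)\le r\,H_{Q^i_{\bg}}(\bphi_\star).
\end{equation}

Let $\vartheta:=(2r/\sqrt d)^{1/2}$, let $\bg'$ be an independent copy of $\bg$, and put $\Psi_i(\bg):=\E_{\bg'}H_i(\bg+\vartheta\bg')-H_i(\bg)$. Each point $\bphi'$ of the cap satisfies $\vartheta\ip{\bg'}{\bphi'}\le H_i(\bg+\vartheta\bg')-H_i(\bg)+3r$. Therefore
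\[
\vartheta\,w(Q^i_{\bg})\le\Psi_i(\bg)+3r.
\]
The function $\Psi_i$ is $2$-Lipschitz, and homogeneity of $H_i$ gives
\[
\E\Psi_i(\bg)=\big(\sqrt{1+\vartheta^2}-1\big)\,w(Q^i)\le\vartheta^2\sqrt d/2=r.
\]
Call $\bg$ \emph{good} if $\Psi_i(\bg)\le2r$ for all $i$. By Gaussian concentration and $r\ge24\sqrt n/\epsilon$, the probability that $\bg$ is not good is at most $2d\,e^{-r^2/8}\le\epsilon/4$.

For good $\bg$, each cap has width at most $5r/\vartheta\le C\epsilon^{-1/2}(nd)^{1/4}$. It has a lift with $N+2d+2$ blocks of dimension three, since the half-space adds one block. Apply Theorem~\ref{thm:geom} and add the direction of the center as an atom. Each such cap then lies in the hull of at most $M$ atoms, with radius $C\epsilon^{-1/2}(nd)^{1/4}\sqrt{\ln M}$.

\emph{Step 3: One dictionary for all tasks.} Set $\Phi_{\bg}:=\max\{0,\max_iH_{Q^i_{\bg}}\}$ for good $\bg$, and $\Phi_{\bg}:=0$ otherwise. On $\Ball(1)$ this function is $1$-Lipschitz and takes values in $[0,1]$. By~\eqref{eq:shift} and~\eqref{eq:cap},
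\[
\ip{\bphi}{\bphi_\star}\le\E\Phi_{\bg}(\bphi_\star)+\epsilon/2.
\]
Take an $\epsilon/8$-net of $\Ball(1)$ with at most $(24/\epsilon)^d$ points, and apply Hoeffding's inequality with deviation $\epsilon/4$ at each of them. This yields fixed vectors $\bg_1,\ldots,\bg_J$, with $J\le Cd\epsilon^{-3}$, such that
\[
\E\Phi_{\bg}\le\frac1J\sum_{j=1}^J\Phi_{\bg_j}+\frac\epsilon2\qquad\text{throughout }\Ball(1).
\]
Let $\D$ collect the dictionaries of all caps $Q^i_{\bg_j}$ with $\bg_j$ good. Add the direction of $\nabla h^*(\btheta_z)$ to cover $\bnu=\mathbf 0$. There are at most $2dJM+1\le M'$ atoms, and none depends on $\bphi_\star$. All these caps lie in $\C$, so $\Phi_{\bg_j}\le H_\C$ for every $j$. The claim follows. \qed

\section{Proof of Corollaries~\ref{cor:light} and~\ref{cor:generic}}
\begin{proof}[Proof of Corollary~\ref{cor:light}]
The dictionary of Theorem~\ref{thm:dict} satisfies $\E\max_{\bu\in\D}|\ip{\bu}{\bphi_\star}|\le M^{1/p}A/\sqrt d=eA/\sqrt d$. Multiply by the radius $CR\sqrt{n\ln M}$. The failure event contributes at most $Re^{-n}$.
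\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
Fix $m$ and $s$, and write $\C(\D):=\Ball(1)\cap\sqrt s\,[\D]$. We claim that, with probability at least $1-e^{-d}$, all dictionaries of $m$ atoms satisfy
\begin{equation}\label{eq:generic}
\frac1T\sum_{t=1}^TH_{\C(\D)}(\bphi_{\star,t})\le\sqrt{\frac{2s\ln2m}d}+C\sqrt{\frac{m\ln(dT)}T}.
\end{equation}
This is trivial for $s>d$, so assume $s\le d$.

For a fixed dictionary, each summand has mean at most $\sqrt{2s\ln(2m)/d}$. It is also a $1$-Lipschitz function of a uniform point on the sphere. By spherical concentration and independence, the average exceeds its mean by $x$ with probability at most $e^{-cdTx^2}$.

Take a $(dT)^{-1/2}$-net of the sphere with at most $(3\sqrt{dT})^d$ points. A union bound proves~\eqref{eq:generic} for all dictionaries drawn from this net. Rounding the atoms of a general dictionary to the net moves each point of $\C(\D)$ by at most $T^{-1/2}$. Projecting the moved point onto $\Ball(1)$ keeps it in the rounded hull and does not increase this distance. The claim follows.

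Now combine~\eqref{eq:generic} with Theorem~\ref{thm:dict}, taking $m=M$ and $s=Cn\ln M$. For the second bound use Theorem~\ref{thm:free}, taking $m=M'$ and $s=C\epsilon^{-1}\sqrt{nd}\ln M$. In both cases the failure term $Re^{-n}\le R/(2d)$ is absorbed in the constants.
\end{proof}

\section{Useful lemmas}
The first lemma lifts the sublevel sets of the distance-generating function using the backpropagation variables. It is a dual form, for general activations, of the linear programs in~\cite{ICNN,HL}.

\begin{lemma}\label{lem:levels}
Fix an $N$-neuron network, $\btheta_z$, and $R>0$. There are convex sets $Q_\gamma\subset\Ball(R)$, non-decreasing in $\gamma\in\R$, with two properties.
\begin{enumerate}[label=\roman*)]
\item The union of any nonempty subfamily has a lift with $N+2d+1$ blocks of dimension three.
\item If $\bphi=\nabla h^*(\btheta_z+\bv)$ and $\|\bphi\|\le R$, then for some $\gamma$ we have $\bphi\in Q_\gamma$ and $H_{Q_\gamma}(\bv)=\ip{\bv}{\bphi}$.
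\end{enumerate}
\end{lemma}

\begin{proof}
Write $\mathbf P=\sum_{j=N+1}^{N+d}\mathbf m_j\mathbf m_j^\top$. The quadratic term then consists of $d$ further neurons with $\sigma_j(p)=p^2/2$ and $c_j=1$, not connected to other neurons. Absorbing $\btheta_z$ into the biases, assume $\btheta_z=\mathbf 0$. For $j\le N+d$, define the convex set
\[
\mathcal K_j:=\{(\lambda,\mu,\tau)\in\R^3:\lambda\sigma_j(p)-\mu p+\tau\ge0\text{ for all }p\in\R\}.
\]
Let $Q_\gamma$ consist of the $\bphi\in\Ball(R)$ for which there exist $(\lambda_j,\mu_j,\tau_j)\in\mathcal K_j$ with
\begin{equation}\label{eq:lift}
\lambda_j=c_j+\sum_{l>j}W_{lj}\mu_l,\qquad\bphi=\sum_j\mu_j\mathbf m_j,\qquad\sum_j(\tau_j-\mu_jb_j)\le\gamma.
\end{equation}
The ball is described by $d$ blocks $\{(\phi_i,r_i):r_i\ge\phi_i^2\}$ and the equation $\sum_ir_i=R^2$. The last constraint in~\eqref{eq:lift} is one more block, a half-line. A union of such half-lines is an interval, which proves i).

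Consider any variables satisfying~\eqref{eq:lift}, and let $p_j,a_j$ be the values computed by the network at input $\bv$. The first equations in~\eqref{eq:lift} give
\[
\sum_j\lambda_ja_j=h^*(\bv)+\sum_l\mu_l\big(p_l-\ip{\mathbf m_l}{\bv}-b_l\big).
\]
Rearranging,
\begin{equation}\label{eq:gap}
h^*(\bv)-\ip{\bv}{\bphi}+\sum_j(\tau_j-\mu_jb_j)=\sum_j\big[\lambda_j\sigma_j(p_j)-\mu_jp_j+\tau_j\big]\ge0.
\end{equation}
Thus $\ip{\bv}{\bphi'}\le h^*(\bv)+\gamma$ for all $\bphi'\in Q_\gamma$.

Now define $\lambda_j$ by~\eqref{eq:lift} in decreasing order of $j$, setting
\[
\mu_j:=\lambda_j\sigma_j'(p_j),\qquad\tau_j:=\mu_jp_j-\lambda_j\sigma_j(p_j).
\]
By induction $\lambda_j\ge0$, since $c_j,W_{lj}\ge0$ and every neuron with hidden inputs has a non-decreasing activation. Convexity of $\sigma_j$ then gives $(\lambda_j,\mu_j,\tau_j)\in\mathcal K_j$. The chain rule gives $\sum_j\mu_j\mathbf m_j=\nabla h^*(\bv)=\bphi$, and every bracket in~\eqref{eq:gap} vanishes. Hence $\bphi\in Q_\gamma$ for $\gamma=\ip{\bv}{\bphi}-h^*(\bv)$, and $\bphi$ maximizes $\ip{\bv}{\cdot}$ on that set. This proves ii).
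\end{proof}

The next lemma is a form of the Dvoretzky--Milman theorem. The increment argument is due to Schechtman~\cite{Sch}.

\begin{lemma}\label{lem:uniform}
There is an absolute constant $C_0\ge1$ such that, for every $R$-Lipschitz $f:\R^d\to\R$ and every $x>0$, with probability at least $1-e^{-x}$,
\[
\sup_{\|\bnu\|=1}|f(\bX^\top\bnu)-\E f(\bg)|\le C_0R\sqrt{n+x}.
\]
\end{lemma}

\begin{proof}
For unit $\bnu,\bnu'$, the vectors $\mathbf a=\bX^\top(\bnu+\bnu')/2$ and $\mathbf b=\bX^\top(\bnu-\bnu')/2$ are independent. Given $\mathbf a$, the increment $f(\mathbf a+\mathbf b)-f(\mathbf a-\mathbf b)$ is an odd, $R\|\bnu-\bnu'\|$-Lipschitz function of a standard Gaussian vector. It is therefore centered and sub-Gaussian with that parameter.

For a fixed unit $\bnu$, $\E|f(\bX^\top\bnu)-\E f(\bg)|\le R$. Together with Dudley's inequality on the unit sphere of $\R^n$~\cite{Ver}, this bounds the expected supremum by $CR\sqrt n$. The supremum is $R$-Lipschitz in $\bX$ for the Frobenius norm, and Gaussian concentration completes the proof.
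\end{proof}

\begin{lemma}[{Matrix deviation inequality~\cite[Theorem~1.4]{LMPV}}]\label{lem:dev}
Let $\mathbf G$ have $n'$ rows and independent standard Gaussian entries, let $Z$ be a bounded set, and let $u\ge1$. With probability at least $1-e^{-u^2}$,
\[
\sup_{\bz\in Z}\big|\|\mathbf G\bz\|-\sqrt{n'}\,\|\bz\|\big|\le C\Big(w(Z)+u\sup_{\bz\in Z}\|\bz\|\Big).
\]
\end{lemma}

\end{document}
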